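\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A Short Proof of the Limit Theorem for Marginal Estimation\\ in Parameter Driven Binomial Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binomial time series regression with a latent Gaussian process, Dunsmuir and He showed that a likelihood which ignores the serial dependence gives strongly consistent and asymptotically normal estimates. Their argument rests on several limit theorems for mixing processes. We give an elementary proof that uses none of them. One Gaussian integration by parts shows that log moment generating functions are nearly additive over blocks of time. This single estimate yields the strong law, the existence of the limiting covariance and the central limit theorem. We also determine when the information matrix in the theorem is invertible. It always is unless the data are binary. For binary data there are exceptional designs, which we characterize, where the positive definiteness asserted in the original statement is false.
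\end{abstract}

\section{Introduction}

Serial dependence in a series of counts is often modelled by adding an unobserved process to the linear predictor, which gives a parameter driven model in the sense of \citet{cox1981}. The likelihood is then an integral whose dimension is the sample size, so cheaper estimators are of interest. For Poisson and negative binomial responses, \citet{davis2000} and \citet{davis2009} justify fitting a generalized linear model (GLM) as if the latent process were absent. For logistic regression that procedure is inconsistent \citep{wu2014}. \citet{dh2016a} proposed keeping the latent variables but treating them as independent. Their main result, Theorem 1 of that paper, gives the large sample behaviour of this estimator and underlies the test for serial dependence in \citet{dh2016b}. The purpose of this paper is to prove it more simply.

Let $Y_t$ count the successes in $m_t$ trials, $t=1,\ldots,n$, and let $x_{nt}\in\R^r$ be a regressor with first component one, so that $\|x_{nt}\|\ge1$. We call the collection of all $m_t$ and $x_{nt}$ the \emph{design}. The latent process $\{\alpha_t\}$ is independent of the design and has mean zero, variance $\tau_0$ and autocovariances $\gamma(k)$. Given the design and the latent process, the $Y_t$ are independent with probabilities $p_{m_t}(y;x_{nt}^\T\beta_0+\alpha_t)$, where
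\begin{equation}\label{eq:model}
p_m(y;w)=\binom{m}{y}e^{yw-mb(w)},\qquad b(w)=\log(1+e^w).
\end{equation}
With $Z$ standard normal and $\delta=(\beta,\tau)$, put
\begin{equation}\label{eq:marg}
\pi_m(y;\eta,\tau)=E\,p_m(y;\eta+\sqrt\tau Z),\qquad
l_t(\delta)=\log\pi_{m_t}(Y_t;x_{nt}^\T\beta,\tau),\qquad
Q_n(\delta)=\frac1n\sum_{t=1}^n l_t(\delta).
\end{equation}
The marginal likelihood estimator $\hat\delta$ maximizes $Q_n$ over
$\Theta=\{\delta:\|\beta-\beta_0\|\le d_1,\ |\tau-\tau_0|\le d_2,\ \tau\ge0\}$, where $0<d_1,d_2<\infty$. Dots will denote derivatives.

The only proof of the theorem known to us is the original one. It transfers mixing from the latent process to the likelihood terms \citep{blais2000}. It then applies the strong law of \citet{mcleish1975}, a consistency theorem of \citet{gallant1988}, covariance inequalities from \citet{ibragimov1971} and the central limit theorem of \citet{davidson1992}. The objective function, the Hessian, the variance of the score and the distribution of the score each need their own probabilistic argument. Related results use comparable machinery. \citet{barreto2026} treat GLM estimators through the mixing central limit theorem of \citet{peligrad1997}, and \citet{bardet2013} treat arrays of functions of Gaussian variables through Hermite expansions and the diagram formula.

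Here the serial dependence of the latent process is handled by one inequality, Lemma~\ref{lem:block}, whose proof takes a few lines. It shows that moment generating functions of normalized sums converge. That is a central limit theorem, and by Markov's inequality it is also a strong law. The Hessian needs no limit theorem of its own, because third derivatives are bounded. The outside tools are all textbook results: the ergodic theorem, Gaussian integration by parts, the Arzel\`a--Ascoli theorem and the continuity theorem for moment generating functions.

The ingredients have clear precedents. Comparing a sum with independent adjacent blocks, at a cost measured by the covariances between blocks, is the method of \citet{newman1980} for associated variables. It extends to quasi-associated variables \citep{bulinski2001}, which include Gaussian systems \citep{shashkin2002}, and \citet{dewan1999} gave a version of Newman's inequality for Laplace transforms. Interpolation between Gaussian covariances goes back to \citet{slepian1962}. \citet{tsirelson2007} obtains moderate deviations for functions of a Gaussian process by a different splitting into independent parts. Our contribution is to make the comparison on the logarithmic scale for the model \eqref{eq:model}, where it is short and supplies all the limits that the theorem requires.

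Section~\ref{sec:theory} states the theorem and the lemmas used to prove it. Section~\ref{sec:sing} settles when the information matrix is invertible, and shows that the original statement needs a correction on this point for binary data. Section~\ref{sec:disc} discusses the assumptions. The lemmas are proved in Appendix A and the theorems in Appendix B.

\section{Asymptotic Theory for the Marginal Estimator}\label{sec:theory}

The conditions are those of \citet{dh2016a}, with the same numbering. For a stationary process, let $\nu(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $t\le0$ and $B$ determined by times $t\ge k$. Strong mixing means that $\nu(k)\to0$.

\begin{cond}\label{c:m}
The process $\{m_t\}$ takes values in $\{1,\ldots,M\}$, is independent of the regressors, and is stationary and strongly mixing with $\sum_k\nu(k)<\infty$. The probabilities $\kappa_m=P(m_t=m)$ satisfy $\kappa_M>0$.
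\end{cond}

\begin{cond}\label{c:x}
Either (a) $x_{nt}=h(t/n)$ with $h:[0,1]\to\R^r$ piecewise continuous, or (b) $x_{nt}=X_t$, where $\{X_t\}$ is stationary and ergodic and $Ee^{s^\T X_t}<\infty$ for every $s\in\R^r$.
\end{cond}

Ergodicity in (b) is implicit in the original paper, which invokes it to obtain the limit \eqref{eq:Q} below. We write $F$ for the law of $h(U)$, with $U$ uniform on $[0,1]$, in case (a), and for the law of $X_t$ in case (b).

\begin{cond}\label{c:rank}
The regressors span $\R^r$.
\end{cond}

\begin{cond}\label{c:alpha}
The process $\{\alpha_t\}$ is stationary and Gaussian, and its mixing coefficients satisfy $\sum_k\nu(k)^{\lambda/(2+\lambda)}<\infty$ for some $\lambda>0$.
\end{cond}

The bivariate normal formula $P(\alpha_0>0,\alpha_k>0)-1/4=(2\pi)^{-1}\arcsin(\gamma(k)/\tau_0)$ gives $|\gamma(k)|\le2\pi\tau_0\nu(k)$. Since $\nu(k)\le1$, Condition~\ref{c:alpha} implies
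\begin{equation}\label{eq:sum}
\sum_{k\ge1}|\gamma(k)|<\infty.
\end{equation}
We make no further use of mixing coefficients.

\begin{cond}\label{c:id}
The true value $\delta_0=(\beta_0,\tau_0)$ is the only maximizer over $\Theta$ of
\begin{equation}\label{eq:Q}
Q(\delta)=\sum_{m=1}^M\kappa_m\int\sum_{y=0}^m\pi_m(y;x^\T\beta_0,\tau_0)\log\pi_m(y;x^\T\beta,\tau)\,dF(x).
\end{equation}
\end{cond}

Expectations involving the responses are conditional on the design unless stated otherwise.

\begin{thm}[Consistency and asymptotic normality]\label{thm:main}
Let $\tau_0>0$ and let Conditions \ref{c:m} to \ref{c:id} hold. Then $\hat\delta\to\delta_0$ almost surely, and the limits
\[
\Omega_{1,1}=\lim_{n\to\infty}\frac1n\sum_{t=1}^nE\big(\dot l_t(\delta_0)\dot l_t(\delta_0)^\T\big),\qquad
\Omega_{1,2}=\lim_{n\to\infty}\frac1n\sum_{s,t=1}^n\Cov\big(\dot l_s(\delta_0),\dot l_t(\delta_0)\big)
\]
exist and are non-random. Except in the degenerate binary case \eqref{eq:degen} below, where its inverse does not exist, $\Omega_{1,1}$ is positive definite and
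\[
\sqrt n(\hat\delta-\delta_0)\overset{d}{\to}N\big(0,\Omega_{1,1}^{-1}\Omega_{1,2}\Omega_{1,1}^{-1}\big).
\]
These statements hold conditionally on almost every design, and also unconditionally.
\end{thm}

Under Condition \ref{c:x}a the responses form a triangular array. The almost sure convergence holds however its rows are placed on a common probability space.

\subsection{Derivatives and design averages}

The first two lemmas are routine. Throughout, $C$ denotes a non-random constant, free of $n$ and $t$, that may change from line to line.

\begin{lem}\label{lem:der}
Uniformly over $\Theta$ and over the possible responses, $|l_t|\le C\|x_{nt}\|$, and the partial derivatives of $l_t$ of order $j=1,2,3$ are bounded by $C\|x_{nt}\|^j$.
\end{lem}

\begin{lem}\label{lem:avg}
Assume Conditions \ref{c:m} and \ref{c:x}. Let $k\ge0$, and let $G(m,x,m',x')$ be continuous with $|G|\le C(\|x\|^3+\|x'\|^3)$. Then
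$n^{-1}\sum_{t=1}^{n-k}G(m_t,x_{nt},m_{t+k},x_{n,t+k})$
converges almost surely to a constant. For $G=G(m,x)$ the constant is $\sum_m\kappa_m\int G(m,x)\,dF(x)$.
\end{lem}

In particular, the sequence $\mu_n=n^{-1}\sum_{t=1}^n\|x_{nt}\|^3$ is bounded for almost every design.

\subsection{Comparison with independent blocks}

The next inequality is the main step. It holds for any fixed design and any stationary Gaussian latent process.

\begin{lem}\label{lem:block}
Let $f_t$ be real functions with $|f_t|\le c_t$, and put $K(B)=\log E\exp\sum_{t\in B}f_t(Y_t)$. For every partition of $\{1,\ldots,n\}$ into blocks $B$,
\[
\Big|K(\{1,\ldots,n\})-\sum_BK(B)\Big|\le M^2\sideset{}{'}\sum_{s<t}|\gamma(t-s)|\,c_sc_t,
\]
where the prime restricts the sum to pairs lying in different blocks.
\end{lem}

On a short block, $K(B)$ is close to its quadratic Taylor polynomial. Adding over blocks gives the only limit theorem for the responses that we need.

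\begin{lem}\label{lem:limit}
Assume Conditions \ref{c:m}, \ref{c:x} and \ref{c:alpha}. Let $f(y,m,x)$ be vector valued and continuous in $x$, with $\|f\|\le C\|x\|$, and put
\[
\xi_t=f(Y_t,m_t,x_{nt})-Ef(Y_t,m_t,x_{nt}),\qquad S_n=n^{-1/2}\sum_{t=1}^n\xi_t .
\]
There is a non-random matrix $V$ such that, for almost every design,
\[
\Var(S_n)\to V,\qquad S_n\overset{d}{\to}N(0,V),\qquad n^{-1/2}S_n\to0\ \text{almost surely}.
\]
\end{lem}

\section{Singularity of the Information Matrix}\label{sec:sing}

\citet{dh2016a} infer $\Omega_{1,1}>0$ from Condition~\ref{c:rank}. That condition does not prevent the score for $\tau$ from being a linear combination of the scores for $\beta$. To describe when this happens, let
\[
q(\eta,\tau)=E\,\dot b(\eta+\sqrt\tau Z),\qquad
\rho(\eta)=\frac{\partial_\eta^2q(\eta,\tau_0)}{\partial_\eta q(\eta,\tau_0)}.
\]
This ratio appears in Section 4.1.3 of their paper, where its approximate linearity explains why $\Omega_{1,1}$ is nearly singular in simulations. The next result is the exact form of that observation.

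\begin{thm}[Invertibility of the information matrix]\label{thm:sing}
Let $\tau_0>0$ and let Conditions \ref{c:m} to \ref{c:id} hold. Then $\Omega_{1,1}$ is singular if and only if
\begin{equation}\label{eq:degen}
M=1\quad\text{and, for some }a\in\R^r,\quad\rho(x^\T\beta_0)=a^\T x\ \text{ for $F$-almost every }x.
\end{equation}
\end{thm}

The two examples below are not needed for the proofs of the theorems. The function $\dot b(w)-e^w+e^{2w}=e^{3w}/(1+e^w)$ and its first two derivatives are bounded by $Ce^{3w}$ on $\R$. Taking Gaussian expectations gives, as $\eta\to-\infty$,
\begin{equation}\label{eq:tail}
q(\eta,\tau)=e^{\eta+\tau/2}-e^{2\eta+2\tau}+O(e^{3\eta}),\qquad
\rho(\eta)=1-2e^{\eta+3\tau_0/2}+O(e^{2\eta}).
\end{equation}
Also $q(-\eta,\tau)=1-q(\eta,\tau)$. Hence $\rho$ is odd, has limits $\pm1$ at $\mp\infty$, and is not affine.

\subsection{Example 1: binary data, regressors containing a segment}

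Suppose that the support of $F$ contains a line segment on which $x^\T\beta_0$ is not constant, as it does for a linear trend with non-zero slope. Then \eqref{eq:degen} would make $\rho$ affine on an interval. But $q(\cdot,\tau_0)$ is a Gaussian convolution of a bounded function and has positive derivative, so $\rho$ is real analytic and would be affine on $\R$. Hence $\Omega_{1,1}>0$.

\subsection{Example 2: binary data, identifiable with singular information}

Let $m_t=1$, let the $\alpha_t$ be independent $N(0,\tau_0)$, and take
\[
X_t=(1,U_t,\rho(U_t))^\T,\qquad\beta_0=(0,1,0)^\T,
\]
with $U_t$ independent standard normal variables. Conditions \ref{c:m} to \ref{c:alpha} hold, and so does \eqref{eq:degen}. It remains to check Condition~\ref{c:id}. By Jensen's inequality and continuity, $Q(\delta)\ge Q(\delta_0)$ forces
\[
q(\beta_1+\beta_2u+\beta_3\rho(u),\tau)=q(u,\tau_0)\quad\text{for all }u\in\R.
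\]
Put $\Delta=(\tau_0-\tau)/2$ and let $u\to-\infty$. The leading terms in \eqref{eq:tail} give $\beta_2=1$ and $\beta_1+\beta_3=\Delta$. Replacing $u$ by $-u$ shows that the identity also holds with $-\beta_1$ in place of $\beta_1$, so $\beta_1=0$ and $\beta_3=\Delta$. The coefficients of $e^{2u}$ now give
\[
e^{2\tau_0}(2\Delta+e^{-2\Delta})=e^{2\tau_0},
\]
whose only solution is $\Delta=0$. Thus $\delta=\delta_0$. All five conditions hold and $\Omega_{1,1}$ is singular, so the exception in Theorem~\ref{thm:main} cannot be removed.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} gives the consistency statement of \citet{dh2016a} under their conditions, and their normal limit in every case where its covariance matrix is defined. The proof uses less than they assume. Mixing of the latent process can be replaced by \eqref{eq:sum}, exponential moments of the regressors can be replaced by a third moment, and the trials need no mixing rate.

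The proof does use the assumed normality of the latent process, notably in Lemma~\ref{lem:block}. It therefore does not cover the extension to non-Gaussian mixing processes that Dunsmuir and He mention in their discussion.

\section*{Appendix A: Proofs of the Lemmas}

We use Gaussian integration by parts in the following form. If $N$ is a centred Gaussian vector and $g$ is bounded with bounded continuous gradient, then $E[N_ig(N)]=\sum_j\Cov(N_i,N_j)E[\partial_jg(N)]$.

\begin{proof}[Proof of Lemma \ref{lem:der}]
Fix one of the finitely many pairs $(y,m)$ and write $p(w)=p_m(y;w)$. Since $\dot p=(y-m\dot b)p$ and $\ddot b=\dot b(1-\dot b)$, each ratio $p^{(k)}/p$ is a polynomial in $\dot b\in(0,1)$ and so is bounded. Integration by parts gives $\partial_\tau\pi_m=\frac12\partial_\eta^2\pi_m$, and therefore
\[
|\partial_\eta^i\partial_\tau^j\pi_m|=2^{-j}\big|E\,p^{(i+2j)}(\eta+\sqrt\tau Z)\big|\le C_{ij}\,\pi_m .
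\]
These derivatives extend continuously to $\tau=0$. Each derivative of $\log\pi_m$ of positive order is a polynomial in the ratios $\partial_\eta^i\partial_\tau^j\pi_m/\pi_m$, so it is bounded on $\R\times[0,\infty)$. In particular $|\log\pi_m|\le C(1+|\eta|+\tau)$. Now substitute $\eta=x_{nt}^\T\beta$ and recall that $\|x_{nt}\|\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
The product of a mixing system and an ergodic system is ergodic \citep[Section 2.6]{petersen1983}. In case (b) the lemma is therefore the ergodic theorem for $\{(m_t,X_t)\}$.

In case (a), $h$ is bounded and is uniformly continuous between finitely many jumps. Replacing $x_{n,t+k}$ by $x_{nt}$ thus changes the average by $o(1)$. Let $I_t$ be the indicator of $\{m_t=i,\,m_{t+k}=j\}$. The ergodic theorem gives, almost surely,
\[
\frac1n\sum_{t=1}^{n-k}I_t\,g(t/n)\to P(I_1=1)\int_0^1g(u)\,du
\]
whenever $g$ is the indicator of an interval. The same then holds for step functions and their uniform limits. Take $g(u)=G(i,h(u),j,h(u))$ and sum over $i$ and $j$.
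\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $u_t(z)=\log E(e^{f_t(Y_t)}\mid\alpha_t=z)$. Then $u_t(z)=\Lambda(z,1)-\Lambda(z,0)$, where
\[
\Lambda(z,\zeta)=\log\sum_{y=0}^{m_t}\binom{m_t}{y}\exp\{y(x_{nt}^\T\beta_0+z)+\zeta f_t(y)\}.
\]
The derivative $\partial_z\partial_\zeta\Lambda$ is the covariance of $y$ and $f_t(y)$ under a distribution on $\{0,\ldots,m_t\}$. Hence $|\dot u_t|\le Mc_t$. Also $|u_t|\le c_t$, and $\ddot u_t$ is a difference of two bounded variances. So $H(z_1,\ldots,z_n)=\exp\sum_tu_t(z_t)$ is bounded together with its first two derivatives.

Let $\alpha'$ be independent of $\alpha=(\alpha_1,\ldots,\alpha_n)$ and have independent blocks, each distributed as the corresponding block of $\alpha$. Put
\[
\alpha^\theta=\sqrt\theta\,\alpha+\sqrt{1-\theta}\,\alpha',\qquad\Phi(\theta)=EH(\alpha^\theta),\qquad0\le\theta\le1.
\]
By conditional independence of the responses, $\log\Phi(1)=K(\{1,\ldots,n\})$ and $\log\Phi(0)=\sum_BK(B)$. The covariances of $\alpha$ and $\alpha'$ differ only across blocks, so for $0<\theta<1$ integration by parts gives
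\[
\dot\Phi(\theta)=\frac12\sum_tE\Big[\Big(\frac{\alpha_t}{\sqrt\theta}-\frac{\alpha'_t}{\sqrt{1-\theta}}\Big)\partial_tH(\alpha^\theta)\Big]
=\sideset{}{'}\sum_{s<t}\gamma(t-s)\,E\big[\dot u_s(\alpha_s^\theta)\,\dot u_t(\alpha_t^\theta)\,H(\alpha^\theta)\big].
\]
Since $H>0$, the ratio $|\dot\Phi|/\Phi$ is at most the bound in the lemma. Integrate over $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Fix a vector $a$ and an integer $L\ge1$. Constants below depend on neither. We apply Lemma~\ref{lem:block} with $f_t(Y_t)=n^{-1/2}a^\T\xi_t$ and $c_t=Cn^{-1/2}\|a\|\|x_{nt}\|$, for which
\[
\sum_tc_t^2\le C\mu_n\|a\|^2,\qquad\sum_tc_t^3\le C\mu_n\|a\|^3n^{-1/2}.
\]
If $ET=0$ and $|T|\le c$, the third derivative of $\theta\mapsto\log Ee^{\theta T}$ is a third central moment of a distribution on $[-c,c]$, so its modulus is at most $8c^3$. For a block $B$ of at most $L$ points, Taylor's formula and H\"older's inequality therefore give
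\begin{equation}\label{eq:taylor}
\Big|K(B)-\frac1{2n}\sum_{s,t\in B}a^\T E(\xi_s\xi_t^\T)a\Big|\le2\Big(\sum_{t\in B}c_t\Big)^3\le2L^2\sum_{t\in B}c_t^3 .
\end{equation}

For $j=1,\ldots,L$, partition $\{1,\ldots,n\}$ by cutting after every integer congruent to $j$ modulo $L$. Two times at distance $k$ are separated in a fraction $\min(k/L,1)$ of these partitions. Accordingly, define
\[
V_{n,L}=\frac1n\sum_{|s-t|<L}\Big(1-\frac{|s-t|}{L}\Big)E(\xi_s\xi_t^\T),\qquad
\varepsilon_L=\sum_{k\ge1}\min(k/L,1)\,|\gamma(k)|.
\]
Apply Lemma~\ref{lem:block} and \eqref{eq:taylor} to each partition, average over $j$, and use $\sum_tc_tc_{t+k}\le\sum_tc_t^2$. The result is
\begin{equation}\label{eq:key}
\Big|\log Ee^{a^\T S_n}-\tfrac12a^\T V_{n,L}\,a\Big|\le C\mu_n\big(\varepsilon_L\|a\|^2+L^2\|a\|^3n^{-1/2}\big).
\end{equation}
Replacing $a$ by $\theta a$, dividing by $\theta^2$ and letting $\theta\to0$ shows that
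\begin{equation}\label{eq:var}
\|\Var(S_n)-V_{n,L}\|\le C\mu_n\varepsilon_L .
\end{equation}

Now $\varepsilon_L\to0$ by \eqref{eq:sum} and dominated convergence. For each $k$, the matrix $E(\xi_t\xi_{t+k}^\T)$ is a fixed continuous function of $(m_t,x_{nt},m_{t+k},x_{n,t+k})$, bounded by $C\|x_{nt}\|\|x_{n,t+k}\|$. By Lemma~\ref{lem:avg}, for almost every design, $\mu_n$ is bounded and every $V_{n,L}$ has a non-random limit $V_L$. By \eqref{eq:var}, $\Var(S_n)$ is then a Cauchy sequence, and its limit is $V=\lim_LV_L$. Letting $n\to\infty$ and then $L\to\infty$ in \eqref{eq:key} gives
\[
Ee^{a^\T S_n}\to e^{a^\T Va/2}\quad\text{for every }a.
\]
Convergence of moment generating functions implies $S_n\overset{d}{\to}N(0,V)$. Finally, for every $\epsilon>0$ the probabilities $P(a^\T S_n>\epsilon\sqrt n)\le e^{-\epsilon\sqrt n}Ee^{a^\T S_n}$ are summable in $n$. Taking $\pm a$ to be the coordinate vectors, the Borel--Cantelli lemma gives $n^{-1/2}S_n\to0$ almost surely.
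\end{proof}

\section*{Appendix B: Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D$ be a countable dense subset of $\Theta$. We use Lemmas \ref{lem:avg} and \ref{lem:limit} for countably many functions, whose growth conditions hold by Lemma~\ref{lem:der}. Fix a design outside the corresponding null sets, with $\mu_n$ bounded.

\medskip\noindent\textit{Consistency}:
For $\delta\in D$, Lemma~\ref{lem:avg} gives $EQ_n(\delta)\to Q(\delta)$, and Lemma~\ref{lem:limit} gives $Q_n(\delta)-EQ_n(\delta)\to0$ almost surely. By Lemma~\ref{lem:der}, $Q$ is continuous, and $Q_n$, $EQ_n$ and their derivatives up to order three are bounded by $C\sup_n\mu_n$ on the compact convex set $\Theta$. By the Arzel\`a--Ascoli theorem, every subsequence of either sequence has a further subsequence that converges uniformly together with its first two derivatives. Almost surely each such limit agrees with $Q$ on $D$, and so equals $Q$. Hence, almost surely,
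\begin{equation}\label{eq:C2}
Q_n\to Q\ \text{ and }\ EQ_n\to Q\quad\text{uniformly on $\Theta$, together with their first two derivatives.}
\end{equation}
Every limit point of $\hat\delta$ therefore maximizes $Q$, and Condition~\ref{c:id} gives $\hat\delta\to\delta_0$.

\medskip\noindent\textit{The limiting matrices}:
The limit $\Omega_{1,1}$ exists by Lemma~\ref{lem:avg}. Differentiating the finite sum $\sum_y\pi_m=1$ gives $E\dot l_t(\delta_0)=0$ and $E\ddot l_t(\delta_0)=-E(\dot l_t(\delta_0)\dot l_t(\delta_0)^\T)$. Thus $\ddot Q(\delta_0)=-\Omega_{1,1}$ by \eqref{eq:C2}. Lemma~\ref{lem:limit} with $\xi_t=\dot l_t(\delta_0)$ shows that $\Omega_{1,2}$ exists and that $\sqrt n\,\dot Q_n(\delta_0)\overset{d}{\to}N(0,\Omega_{1,2})$.

\medskip\noindent\textit{Asymptotic normality}:
Suppose that \eqref{eq:degen} fails. Then $\Omega_{1,1}>0$ by Theorem~\ref{thm:sing}, which is proved independently below. Since $\tau_0>0$, the point $\delta_0$ is interior to $\Theta$. Almost surely, for all large $n$,
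\[
0=\dot Q_n(\hat\delta)=\dot Q_n(\delta_0)+A_n(\hat\delta-\delta_0),\qquad
A_n=\int_0^1\ddot Q_n\big(\delta_0+\theta(\hat\delta-\delta_0)\big)\,d\theta .
\]
By \eqref{eq:C2} and consistency, $A_n\to-\Omega_{1,1}$ almost surely. Slutsky's theorem gives the stated normal limit.

\medskip\noindent\textit{Removing the conditioning}:
None of the limits depends on the design, so the almost sure and weak convergence persist after integrating over it. The scores have conditional mean zero, so their unconditional covariances are the means of the conditional ones. The averages defining $\Omega_{1,1}$ and $\Omega_{1,2}$ are bounded by $C\mu_n$, by Lemma~\ref{lem:der} and \eqref{eq:var} with $L=1$. Since $\{\mu_n\}$ is uniformly integrable, their means have the same limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
By Lemma~\ref{lem:avg}, the quadratic form of $\Omega_{1,1}$ at $(a,c)\in\R^r\times\R$ is
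\[
\sum_m\kappa_m\int\sum_y\frac{\{a^\T x\,\partial_\eta\pi_m+c\,\partial_\tau\pi_m\}^2}{\pi_m}\,dF(x),
\]
with $\pi_m$ and its derivatives evaluated at $(y;x^\T\beta_0,\tau_0)$. Suppose that it vanishes.

If $c=0$, then $a^\T x=0$ for $F$-almost every $x$, because $\partial_\eta\pi_M>0$ at $y=M$. Then $Q$ is constant in the direction $(a,0)$, and Condition~\ref{c:id} forces $a=0$. So $\Omega_{1,1}$ is singular exactly when the form vanishes at some $(a,c)$ with $c\ne0$.

For $M=1$ the expression in braces is $\pm\{a^\T x+\frac c2\rho(x^\T\beta_0)\}\partial_\eta q$, so singularity is equivalent to \eqref{eq:degen}.

For $M\ge2$ we use the monotonicity of $\dot b$, as \citet{dh2016a} do in their proof of identifiability. Suppose that $c\ne0$. Choose $x$ at which the expression in braces vanishes for $m=M$ and all $y$, and put $W=x^\T\beta_0+\sqrt{\tau_0}Z$. Differentiating \eqref{eq:marg} gives
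\[
E\Big[\dot g(W)\Big(a^\T x+\frac{cZ}{2\sqrt{\tau_0}}\Big)\Big]=0
\]
for each $g=p_M(y;\cdot)$. These functions span the polynomials in $\dot b$ of degree at most $M$, so the identity holds for all such polynomials. The second factor is a non-zero multiple of $W-w_0$ for some $w_0\in\R$. But for $g=(\dot b-\dot b(w_0))^2$ we have $\dot g(W)(W-w_0)>0$ almost surely, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bardet and Surgailis(2013)]{bardet2013}
Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. \emph{J. Multivariate Anal.} \textbf{114}, 457--473.

\bibitem[Barreto-Souza and Chan(2026)]{barreto2026}
Barreto-Souza, W. and Chan, N.~H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.

\bibitem[Blais et~al.(2000)]{blais2000}
Blais, M., MacGibbon, B. and Roy, R. (2000). Limit theorems for regression models of time series of counts. \emph{Statist. Probab. Lett.} \textbf{46}, 161--168.

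\bibitem[Bulinski and Suquet(2001)]{bulinski2001}
Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields. \emph{Statist. Probab. Lett.} \textbf{54}, 215--226.

\bibitem[Cox(1981)]{cox1981}
Cox, D.~R. (1981). Statistical analysis of time series: some recent developments. \emph{Scand. J. Statist.} \textbf{8}, 93--115.

\bibitem[Davidson(1992)]{davidson1992}
Davidson, J. (1992). A central limit theorem for globally nonstationary near-epoch dependent functions of mixing processes. \emph{Econometric Theory} \textbf{8}, 313--329.

\bibitem[Davis et~al.(2000)]{davis2000}
Davis, R.~A., Dunsmuir, W.~T.~M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} \textbf{87}, 491--505.

\bibitem[Davis and Wu(2009)]{davis2009}
Davis, R.~A. and Wu, R. (2009). A negative binomial model for time series of counts. \emph{Biometrika} \textbf{96}, 735--749.

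\bibitem[Dewan and Prakasa Rao(1999)]{dewan1999}
Dewan, I. and Prakasa Rao, B.~L.~S. (1999). A general method of density estimation for associated random variables. \emph{J. Nonparametr. Statist.} \textbf{10}, 405--420.

\bibitem[Dunsmuir and He(2016a)]{dh2016a}
Dunsmuir, W.~T.~M. and He, J.~Y. (2016a). Marginal estimation of parameter driven binomial time series models. arXiv:1606.00976.

\bibitem[Dunsmuir and He(2016b)]{dh2016b}
Dunsmuir, W.~T.~M. and He, J.~Y. (2016b). Testing for serial dependence in binomial time series I: parameter driven models. arXiv:1606.00983.

\bibitem[Gallant and White(1988)]{gallant1988}
Gallant, A.~R. and White, H. (1988). \emph{A Unified Theory of Estimation and Inference for Nonlinear Dynamic Models}. Blackwell, Oxford.

\bibitem[Ibragimov and Linnik(1971)]{ibragimov1971}
Ibragimov, I.~A. and Linnik, Yu.~V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

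\bibitem[McLeish(1975)]{mcleish1975}
McLeish, D.~L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} \textbf{3}, 829--839.

\bibitem[Newman(1980)]{newman1980}
Newman, C.~M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} \textbf{74}, 119--128.

\bibitem[Peligrad and Utev(1997)]{peligrad1997}
Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} \textbf{25}, 443--456.

\bibitem[Petersen(1983)]{petersen1983}
Petersen, K. (1983). \emph{Ergodic Theory}. Cambridge University Press, Cambridge.

\bibitem[Shashkin(2002)]{shashkin2002}
Shashkin, A.~P. (2002). Quasi-associatedness of a Gaussian system of random vectors. \emph{Russian Math. Surveys} \textbf{57}, 1243--1244.

\bibitem[Slepian(1962)]{slepian1962}
Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} \textbf{41}, 463--501.

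\bibitem[Tsirelson(2007)]{tsirelson2007}
Tsirelson, B. (2007). Moderate deviations for log-like functions of stationary Gaussian processes. arXiv:math/0703289.

\bibitem[Wu and Cui(2014)]{wu2014}
Wu, R. and Cui, Y. (2014). A parameter-driven logit regression model for binary time series. \emph{J. Time Series Anal.} \textbf{35}, 462--477.

\end{thebibliography}

\end{document}
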